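\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\rar}{\rightarrow}
\newcommand{\Kx}{K(x|y{\uparrow})}
\newcommand{\Ky}{K(y|x{\uparrow^+})}

\begin{document}

\title{A counting proof that on-line decision complexity\\
violates additivity by a linear term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bauwens: for all large $n$ there is a
string of $2n$ bits for which the on-line decision complexities of the odd and
the even bits add up to $\Omega(n)$ more than the Kolmogorov complexity of the
string. In our example both on-line complexities exceed $n\log\frac32-2$, while
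the string has complexity at most $n+O(\log n)$. The proof counts programs. It
uses no semimeasures, no coding theorem and no symmetry of information.
\end{abstract}

\section{Introduction}

Two programs produce a string $x_1y_1\ldots x_ny_n$ in turns, each seeing the
earlier answers of the other. On-line decision complexity \cite{CSVV} measures
how long each program has to be. By analogy with the chain rule for entropy, one
expects the two lengths to add up to about $K(x,y)$. Bauwens \cite{B09} proved
that their sum can be larger by a term linear in $n$. His argument iterates
G\'acs' theorem on the complexity of complexity \cite{Gacs}. Earlier, Muchnik
\cite{Muchnik} had found a related failure for supermartingales that bet only on
odd or only on even bits. Barmpalias and Liu \cite{BL} gave a quantitative
version of Muchnik's result.

The simplest earlier proof of the linear gap that we know, and the closest to
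ours, is a later one by Bauwens \cite[Theorem~2 and Proposition~6]{B14}. It
passes to maximal lower semicomputable odd and even semimeasures through the
on-line coding theorem, and diagonalizes against them with two thresholds that
depend on the path taken. From the products of these thresholds it builds a
third lower semicomputable semimeasure, to which it applies the ordinary coding
theorem.

We keep the basic move of that proof, in which a race between two enumerations
selects one of the blocks $11$, $01$, $00$. The observation that the second bit
of a block lets one compute the first is also from \cite{B14}, where it serves
to show the effect of swapping odd and even bits. Our contribution is to run the
race on the short programs themselves, under one common bound that shrinks by a
factor $2/3$ whatever the outcome. The observation alone then gives a good
enough upper bound on $K(x,y)$, so the three semimeasures, the two coding
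theorems and the path-dependent thresholds all drop out. (A common bound, on a
sum of two supermartingales, also appears in \cite[Section~4]{BL}.)

We obtain the main proposition of \cite{B09} and its corollary for binary
strings in full. Our gap is $\log\frac98$ per pair of bits. The further results
of \cite{B14}, which include larger constants, are not reproved here.

\section{Definitions and notation}

We use the notation of \cite{B09}. Thus $\omega$ is the set of natural numbers,
$2^n$ is the set of $n$-bit strings, $l(p)$ is the length of $p$, and
$x^i=x_1\ldots x_i$. Logarithms are binary. Fix an optimal prefix-free
interpreter $\Phi$, and write $\Phi(p|w)=a$ if program $p$ on input $w$ halts
with output $a$. Let $K$ be the associated Kolmogorov complexity. We need two
basic facts about it \cite{LV}: applying a fixed partial computable function
increases $K$ by at most a constant, and $K(y)\leq n+2\log n+O(1)$ for
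$y\in2^n$.

For questions $Q\in\omega^n$ and answers $a\in\omega^n$, the \emph{on-line
decision complexity} is
$$
K(Q_1\rar a_1;\ldots;Q_n\rar a_n)
 =\min\{l(p):\Phi(p|Q^i)=a_i\text{ for }i=1,\ldots,n\}.
$$
For $x,y\in\omega^n$, the two sides of the dialogue have complexities
\begin{align*}
\Kx&=K(0\rar x_1;\ y_1\rar x_2;\ \ldots;\ y_{n-1}\rar x_n),\\
\Ky&=K(x_1\rar y_1;\ x_2\rar y_2;\ \ldots;\ x_n\rar y_n).
\end{align*}
The size of a sequence $x$ of positive integers is measured by
$l(\overline{x})=\sum_i2\log x_i$.

\section{Main result and proof tactic}

\begin{proposition}\label{prop:main}
For every $n\geq1$ there are $x,y\in2^n$ such that
$$
\min\{\Kx,\Ky\}>n\log\tfrac32-2
\quad\text{and}\quad
K(x,y)\leq n+2\log n+O(1).
$$
In particular, for all sufficiently large $n$,
\begin{equation}\label{eq:gap}
\Kx+\Ky-K(x,y)>n/6.
\end{equation}
\end{proposition}

We choose one pair of bits at a time, and count the short programs, on both
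sides together, that have been correct so far. Suppose there are fewer than
$3t$. If at least $t$ programs on one side are about to answer $0$, we
contradict them. Otherwise we play $00$. Either way fewer than $2t$ remain.
Each round therefore adds $\log\frac32$ to \emph{both} lower bounds. To replay a
round one needs only a single bit, which says whether the wait for $t$ such
programs will end. The gap arises because $2\log\frac32>1$.

\section{Proof}

Fix $n$ and put $t_i=\frac12\left(\frac32\right)^{n-i}$, so that
$2t_{i-1}=3t_i$. Let $A_0=B_0$ be the set of programs of length at most
$n\log\frac32-2$. Once $x^i$ and $y^i$ are chosen, the programs that are still
correct on each side are
$$
A_i=\{p\in A_{i-1}:\Phi(p|0y^{i-1})=x_i\},\qquad
B_i=\{p\in B_{i-1}:\Phi(p|x^i)=y_i\}.
$$

To choose $x_i$ and $y_i$ in round $i=1,\ldots,n$, consider
$$
A=\{p\in A_{i-1}:\Phi(p|0y^{i-1})=0\},\qquad
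B=\{p\in B_{i-1}:\Phi(p|x^{i-1}0)=0\}.
$$
A short program belongs to one of these sets exactly when finitely many given
computations halt with given outputs. So a fixed algorithm enumerates $A$ and
$B$ in parallel, one element at a time, from $n,x^{i-1},y^{i-1}$. Stop it as
soon as one of the two sets has received at least $t_i$ elements. We call this
computation the \emph{race}, and that set the \emph{winner}. Let
$$
x_iy_i=\begin{cases}
11&\text{if $A$ wins,}\\
01&\text{if $B$ wins,}\\
00&\text{if the race never stops.}
\end{cases}
$$
This defines $x$ and $y$, though not effectively.

\begin{lemma}\label{lem:count}
$|A_i|+|B_i|<2t_i$ for $i=0,\ldots,n$.
\end{lemma}

\begin{proof}
Fewer than $2^{L+1}$ programs have length at most $L$, so $|A_0|=|B_0|<t_0$.
Assume that $|A_{i-1}|+|B_{i-1}|<2t_{i-1}=3t_i$.

If $A$ wins, then $x_i=1$, so no program of $A$ is in $A_i$. If $B$ wins, then
$x_i=0$ and $y_i=1$, so no program of $B$ is in $B_i$. In both cases the total
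drops by at least $t_i$, and ends below $2t_i$. If the race never stops, then
$A_i=A$ and $B_i=B$, and each has fewer than $t_i$ elements.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $2t_n=1$, Lemma \ref{lem:count} shows that $A_n$ and $B_n$ are empty.
Hence both on-line complexities exceed $n\log\frac32-2$.

Given $y$, we know $n=l(y)$ and can compute $x_1,\ldots,x_n$ in order. If
$y_i=0$, then $x_i=0$. If $y_i=1$, then the race of round $i$ stops, so we run
it and read $x_i$ from the winner. Therefore
$$
K(x,y)\leq K(y)+O(1)\leq n+2\log n+O(1).
$$
Inequality \eqref{eq:gap} follows, because
$2\log\frac32-1=\log\frac98>\frac16$.
\end{proof}

The two statements of \cite{B09} follow in their original form.

\begin{corollary}
For all sufficiently large $n$ there is a $z\in2^{2n}$ with
$$
K(0\rar z_1;\ldots;z_{2n-2}\rar z_{2n-1})
+K(z_1\rar z_2;\ldots;z_{2n-1}\rar z_{2n})-K(z)>n/7,
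$$
and there are sequences $x,y$ of $n$ positive integers with
$$
\Kx+\Ky-K(x,y)>\tfrac1{42}\big(l(\overline{x})+l(\overline{y})\big).
$$
\end{corollary}

\begin{proof}
For the first claim, take $z=x_1y_1\ldots x_ny_n$ in \eqref{eq:gap} and use
$K(z)\leq K(x,y)+O(1)$. For the second, carry out the same construction with the
two possible answers named $2,3$ instead of $0,1$. Then \eqref{eq:gap} holds as
before, and $l(\overline{x})+l(\overline{y})\leq4n\log3<7n$.
\end{proof}

\end{document}
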